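# Action Deception against a Rational Opponent in Reachability Games: A Finite–Tame–Wild Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic turn-based reachability games on finite graphs in which Player 2 (P2) does not know which hidden actions Player 1 (P1) has. P2 holds a probability distribution over a finite family of candidate action sets and plays optimally for it. The true set belongs to the family, possibly with probability zero. The question is *whether P1 can reach her goal with probability one against every optimal strategy of P2.*

We show that this question is decidable with at most three hidden actions, or with at most four candidates. It is undecidable with four hidden actions and five candidates.

Both thresholds follow from a classification. Suppose that the candidates form chains under inclusion, of sizes $n_1,\dots,n_r$, with no inclusion between different chains, and let $\kappa=\sum_j n_j/(n_j+1)$. For each fixed family of this kind, the question is solvable in linear time if $\kappa<2$, decidable if $\kappa=2$, and undecidable if $\kappa>2$. These are the finite, tame and wild cases in the representation theory of star-shaped quivers. The connection comes from an exact description, by generic flags of linear subspaces, of what P2 can guarantee against such a family in acyclic games.

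## 1 Introduction

Reachability games on graphs are a basic model in reactive synthesis and security. One player, P1 ("she"), tries to visit a goal state, and her opponent, P2 ("he"), tries to stop her. With complete information these games are solvable in linear time. A defender, however, seldom knows all the actions of an attacker.

Kulkarni and Fu [2020; 2021] showed that P1 can exploit this ignorance. By choosing when to use a hidden action, she may win almost surely from a state that she would lose under complete information. Their hypergame model prescribes how P2 behaves: he is certain of a wrong action set, and he randomizes over all moves that look safe. This prescription is essential, because a strategy that is safe in the true game is also optimal in the game he perceives.

A P2 who suspects several action sets is in a different position. He may be unable to guard against all of them, so optimal play itself can expose him. This leads to the question we study: *can we decide whether action deception succeeds when all we know about P2 is that he plays optimally for his beliefs?*

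Earlier work extends the hypergame approach to concurrent stochastic games [Shi et al., 2023] and solves particular Bayesian deception games by linear programming [Pan et al., 2026]. We follow Blackwell [1956] and Aumann and Maschler [1995] in describing the uninformed player by a vector of guarantees, one for each type of opponent. These vectors obey a set-valued Bellman equation, as in multi-objective stochastic games. For those games, Chen et al. [2013] proved undecidability under deterministic strategies. For randomized strategies, Brenguier and Forejt [2016] obtained decidability for a class with two objectives, and Ashok et al. [2020] gave an approximation algorithm and left exact decidability open. Our strategies are randomized, but our graphs have no chance moves, no simultaneous moves and no numerical data.

Our tools come from quiver representations. We use Tits's dimension count, as presented by Bernstein et al. [1973], and the ideas of generic subrepresentations and stability [Schofield, 1992; King, 1994]. Our polytopes are normalized relatives of the generic Newton polytopes of Fei [2023]. Splitting along a subspace on which an inequality is tight is familiar from Brascamp–Lieb theory [Bennett et al., 2008]. We prove the representation-theoretic facts that we need. Our contributions are as follows.

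**A Structure Theorem.** When the candidates form mutually incomparable chains, we determine exactly which sets of guarantees occur in acyclic games (Theorem 1).

**A Trichotomy.** For these families, the problem takes linear time, is decidable, or is undecidable according as $\kappa<2$, $\kappa=2$ or $\kappa>2$ (Theorems 2 and 3). The two positive results also allow inclusions between chains, and they yield a deceptive strategy whenever one exists.

**Sharp Thresholds.** Over arbitrary families, decidability ends exactly after three hidden actions, and exactly after four candidates (Corollary 1).

## 2 Preliminaries

Vectors are compared coordinatewise. A *lower set* is a subset of the cube $[0,1]^k$ that contains every point of the cube lying below one of its points. The *hull* of a set is the smallest convex lower set containing it. For convex lower sets $K,K'$, we write $K\vee K'$ for the convex hull of their union, which is again a lower set.

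### 2.1 Games on Graph

**Definition 1 (Game on Graph).** A game is a tuple $\mathcal G=\langle S,A_1\cup A_2,T,F\rangle$. The finite state set $S$ is partitioned into $S_1$ and $S_2$. At $s\in S_\nu$, player $\nu$ chooses an action $a$ from the finite set $A_\nu$, and play moves to $T(s,a)$. P1 wins if play visits the set $F$ of absorbing final states. Otherwise P2 wins.

Both players observe all states and actions. Strategies may be randomized and may depend on the whole history. A game is *acyclic* if its only cycles are loops at absorbing states. We use the classical fact that, under complete information, one player has a surely winning strategy from each state.

### 2.2 Perception and Optimal Play

The set $A_1$ consists of a nonempty set of *public* actions and a set $H$ of *hidden* actions. Let $(X_i)_{i\in I}$ be a family of $k$ distinct subsets of $H$. P1 of *type* $i$ may use the public actions and those in $X_i$.

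**Assumption 1.** P1 knows her type, which belongs to $I$. P2 knows the game and the family, but not the type. His *perception* is a probability distribution $p$ on $I$, known to P1. It may give the true type probability zero.

For a strategy $\sigma$ of P2, define the *guarantee vector* $g(\sigma,s)$ by
$$g_i(\sigma,s)=\inf_{\pi\text{ of type }i}\ \Pr\nolimits_s^{\pi,\sigma}(F\text{ is never visited}).$$
The *value* of $s$ is $v(s)=\sup_\sigma p\cdot g(\sigma,s)$. A strategy attaining the supremum is *optimal* at $s$. Since $\sigma$ depends on the history, this accounts for anything P2 can infer during play.

**Definition 2 (Deceptive Almost-Sure Winning).** A state $s$ is *deceptive almost-sure winning* (DASW) for type $i$ if some strategy of type $i$ reaches $F$ from $s$ with probability one against every strategy of P2 that is optimal at $s$.

This is the notion of Kulkarni and Fu, with optimality in place of their assumption on P2's behavior.

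**Example 1.** There are three doors and three types, and only type $i$ has the action that opens door $i$. At $s_0$, P1 publicly names two doors. P2 bars one of them, and P1 wins if she can open the other. Under complete information every type loses. For $p=(3/5,1/5,1/5)$, we shall see that an optimal P2 bars door 1 whenever it is named. Type 2 then wins by naming doors 1 and 2.

### 2.3 Problem Statement

**Problem 1.** Fix $H$ and the family of types. Given a game, a state $s$ and a perception with rational entries, decide

- (a) whether $v(s)$ is at least a given rational number;
- (b) whether $s$ is DASW for a given type.

## 3 Guarantee Sets for Action Deception

The *guarantee set* of $s$ is
$$K(s)=\{x\in[0,1]^k : x\le g(\sigma,s)\text{ for some }\sigma\}.$$
Define $g^N$ and $K_N$ in the same way for the objective of avoiding $F$ during the first $N$ moves. Thus $K_0(s)$ is $\{0\}$ on $F$ and the whole cube elsewhere.

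For $a\in A_1$, let $x^a$ be obtained from $x$ by setting to zero the coordinates of the types that cannot play $a$. Put $\mathsf{Cyl}_a(K)=\{x\in[0,1]^k:x^a\in K\}$. If $L$ assigns a nonempty convex lower set to each state, define
$$
\Phi(L)(s)=\begin{cases}
\{0\}& s\in F,\\
\bigcap_{a\in A_1}\mathsf{Cyl}_a\big(L(T(s,a))\big)& s\in S_1\setminus F,\\
\bigvee_{b\in A_2}L(T(s,b))& s\in S_2\setminus F.
\end{cases}
$$

**Lemma 1.** *We have $K_{N+1}=\Phi(K_N)$, $K=\bigcap_NK_N$ and $K=\Phi(K)$. If $L\subseteq\Phi(L)$, then $L\subseteq K$.*

*Proof.* Write $\sigma_a$ for the continuation of $\sigma$ after a first action $a$. At a nonfinal state of P1, $g_i^{N+1}(\sigma,s)$ is the minimum of $g_i^N(\sigma_a,T(s,a))$ over the actions of type $i$. At a nonfinal state of P2, it equals $\sum_b\sigma(b)\,g_i^N(\sigma_b,T(s,b))$, because P1 observes $b$. The continuations can be chosen independently of one another. By induction, the sets $K_N(s)$ are rational polytopes and $K_{N+1}=\Phi(K_N)$.

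Exchanging two infima gives $g=\inf_Ng^N$. The strategies of P2 form a compact product of simplices, on which $g^N$ is continuous. If $x\in K_N(s)$ for every $N$, the closed sets $\{\sigma:g^N(\sigma,s)\ge x\}$ are nonempty and decreasing, so they have a common point. Hence $K=\bigcap_NK_N$.

In particular, $K(s)$ is compact and convex. The one-step identities also hold for $g$, so $K=\Phi(K)$. Finally, $\Phi$ is monotone, so $L\subseteq\Phi(L)$ gives $L\subseteq K_N$ for every $N$ by induction. ∎

It follows that $v(s)=\max_{x\in K(s)}p\cdot x$ and that optimal strategies exist.

**Example 2 (Example 1 contd.).** Here $K(s_0)=\{x:x_i+x_j\le1\text{ for }i\ne j\}$. This is the hull of the three unit vectors and $(\frac12,\frac12,\frac12)$. For the given $p$, the only maximizer is $(1,0,0)$, as claimed.

In the games constructed below, unspecified actions of P1 lead to a nonfinal absorbing state, the *sink*. Unspecified actions of P2 lead to $F$. These actions have no effect on $\Phi$. Thus a choice of P2 realizes $\vee$, and a public choice of P1 realizes $\cap$.

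## 4 Guarantee Sets and Flags of Subspaces

Partition the types into $r$ chains, and index them by pairs $i=(j,l)$ so that
$$X_{j,1}\supsetneq X_{j,2}\supsetneq\dots\supsetneq X_{j,n_j}.$$
Chains of size one are allowed, so such a partition always exists. The chains are *independent* if there is no inclusion between types of different chains. A vector $x$ is *monotone* if $x_{j,1}\le\dots\le x_{j,n_j}$ for each $j$.

**Definition 3 (Flag System).** A *flag system* is a nonzero finite-dimensional complex vector space $V$ with subspaces $V_{j,1}\subseteq\dots\subseteq V_{j,n_j}$ for each $j$. Its *dimension vector* $d$ has entries $d_0=\dim V$ and $d_i=\dim V_i$. Its *profile* is $\overline V=\bar d=(d_i/d_0)_{i\in I}$.

A nonzero subspace $W\subseteq V$ is a flag system with $W_i=W\cap V_i$. If $W\ne V$, then $V/W$ is a flag system with subspaces $(V_i+W)/W$. The dimension vectors of $W$ and $V/W$ add up to that of $V$.

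**Definition 4 (Flag Polytope).** Let $P(V)$ be the hull of the profiles of all nonzero subspaces of $V$. Let $P_d$ be the intersection of the sets $P(V)$ over all $V$ with dimension vector $d$. A *flag polytope* is a set of the form $P_{d^1}\vee\dots\vee P_{d^m}$.

Note that $\bar d\in P_d$. If $d_0=1$, then $P_d$ is the box below a monotone 0/1 vector.

**Example 3 (Example 2 contd.).** Take three distinct lines in a plane. Each of these lines has a unit vector as its profile, and the plane has profile $(\frac12,\frac12,\frac12)$. Thus $P(V)=K(s_0)$.

We show that this is a general phenomenon. We need two lemmas.

**Lemma 2.**

1. *$P(V)=P_d$ for all $V$ in a dense Zariski-open set of flag systems with dimension vector $d$.*
2. *$P_{d+e}\subseteq P_d\vee P_e$.*
3. *If $d_0=e_0$ and $d\le e$, then $P_d\subseteq P_e$.*

*Proof.* (1) The systems on $\mathbb C^{d_0}$ with dimension vector $d$ form a product of flag varieties, which is irreducible. For each $e$, consider the systems having a subspace $W$ with $\dim W=e_0$ and $\dim(W\cap V_i)\ge e_i$ for all $i$. They form a closed set, because the Grassmannian is projective. Hence, for each $V$, the nonempty set $\{V':P(V')\subseteq P(V)\}$ is open. Only finitely many polytopes $P(V)$ occur. The intersection of the corresponding open sets is the required set.

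(2) Choose $V,V'$ with dimension vectors $d,e$ such that $P(V)=P_d$ and $P(V')=P_e$. For $W\subseteq V\oplus V'$, let $U=W\cap V$, and let $U'$ be the projection of $W$ to $V'$. Then $\dim W=\dim U+\dim U'$, and
$$\dim\big(W\cap(V_i\oplus V_i')\big)\le\dim(U\cap V_i)+\dim(U'\cap V_i').$$
Therefore $P_{d+e}\subseteq P(V\oplus V')\subseteq P_d\vee P_e$.

(3) Choose $V$ with dimension vector $e$ and $P(V)=P_e$. Refine each flag to a complete flag, and select its members of dimensions $d_i$. This only decreases profiles. ∎

**Lemma 3.** *Flag polytopes are closed under $\vee$, $\cap$ and $\mathsf{Cyl}_a$.*

*Proof.* Closure under $\vee$ holds by definition. Let $K$ be a nonempty rational polytope that is a lower set. We claim that $K$ is a flag polytope if and only if

$(\ast)$ every rational $x\in K$ satisfies $x\le\bar d$ for some $d$ with $P_d\subseteq K$.

Applying $(\ast)$ to the vertices shows that it is sufficient. Conversely, let $K$ be a flag polytope. By Lemma 2(1) and the inclusion $P(W)\subseteq P(V)$, it is the hull of finitely many profiles $\bar e$ with $P_e\subseteq K$. A rational $x\in K$ lies below a rational convex combination $\sum_e\lambda_e\bar e$. Put $d=M\sum_e(\lambda_e/e_0)e$, where $M$ makes all coefficients integers. Then $x\le\bar d$, and $P_d\subseteq K$ by Lemma 2(2). This proves the claim.

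Let $K,K'$ be flag polytopes, and let $x\in K\cap K'$ be rational. Take $d,d'$ from $(\ast)$. By Lemma 2(2) we may replace them by multiples, so assume $d_0=d'_0$. Their coordinatewise minimum $e$ is a dimension vector with $x\le\bar e$. By Lemma 2(3), $P_e\subseteq K\cap K'$.

Finally, let $x\in\mathsf{Cyl}_a(K)$ be rational. There is a system $V$ with $x^a\le\overline V$ and $P(V)\subseteq K$. The types that cannot play $a$ form a final segment of each chain. Replacing their subspaces by the whole space therefore gives a flag system $V'$. It satisfies $x\le\overline{V'}$ and $P(V')\subseteq\mathsf{Cyl}_a(K)$. ∎

We can now prove the first main result.

**Theorem 1.** *For any partition into chains, every set $K_N(s)$ is a flag polytope. If the chains are independent, the guarantee sets of acyclic games are exactly the flag polytopes.*

*Proof.* The cube and $\{0\}$ are flag polytopes, so the first statement follows from Lemmas 1 and 3. In an acyclic game, $K=K_N$ for large $N$. It remains to realize each $P_d$ by an acyclic game. We use induction on $d_0$.

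Let $d_0=1$. P1 publicly selects a type $i$ with $d_i=0$. She then reaches $F$ by playing all actions of $X_i$ in a fixed order. If there is no such type, the game is just the sink. Type $i'$ can win exactly when $X_{i'}\supseteq X_i$ for some $i$ with $d_i=0$. By independence and monotonicity, this means $d_{i'}=0$. So this *box game* realizes $P_d$.

Let $d_0\ge2$, choose $V$ with $P(V)=P_d$, and put $J=\{i:d_i>0\}$. For $i\in J$, a line in $V_i$ shows that the $i$-th unit vector lies in $P_d$. Thus $P_d$ is a full-dimensional lower polytope in $[0,1]^J$. It is cut out of this box by facet inequalities $w\cdot x\le c$, where $w\in\mathbb R^J$ is nonnegative and has at least two nonzero entries. The box itself is realized by a box game. It therefore suffices to realize, for each such inequality, a set that contains $P_d$ and satisfies the inequality.

Some subspace $0\ne W\subsetneq V$ has $w\cdot\overline W=c$. Otherwise every point of the facet would agree with $\bar d$ on the support of $w$, and the facet would have codimension at least two. Let $e$ be the dimension vector of $W$. By induction, $P_e\vee P_{d-e}$ is realizable. By Lemma 2(2), it contains $P_d$.

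The inequality holds on $P_e$, since $P_e\subseteq P(W)\subseteq P(V)$. Now let $W'\supsetneq W$ have dimension vector $e'$. The identity $W'\cap(V_i+W)=(W'\cap V_i)+W$ shows that the subspace $W'/W$ of $V/W$ has dimension vector $e'-e$. Moreover,
$$\sum_iw_i(e_i'-e_i)\le c\,e_0'-c\,e_0.$$
So the inequality holds on $P(V/W)$, and hence on $P_{d-e}$. ∎

## 5 Deciding Deceptive Almost-Sure Winning

Define
$$\kappa=\sum_{j=1}^r\frac{n_j}{n_j+1},\qquad u_{j,l}=\frac{l}{n_j+1},\qquad p^*_{j,l}=\frac1{\kappa(n_j+1)}.$$
Then $p^*$ is a perception with full support, and $p^*\cdot u=\frac12$.

The star with arms of lengths $n_1,\dots,n_r$ is a Dynkin diagram exactly when $\kappa<2$. It is an extended Dynkin diagram exactly when $\kappa=2$, that is, for $(1,1,1,1)$, $(2,2,2)$, $(1,3,3)$ and $(1,2,5)$. This explains the names finite, tame and wild.

Extend monotone vectors in the cube by $x_{j,0}=0$ and $x_{j,n_j+1}=1$, and put
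$$\beta(x,y)=\sum_j\sum_{l=1}^{n_j}x_{j,l}\,(y_{j,l+1}-y_{j,l}).$$
Differences of such vectors have both boundary entries zero. On them, the same formula defines a bilinear form $\omega$. Summation by parts gives
$$\beta(u+\xi,u+\eta)=\frac\kappa2+\kappa\,p^*\cdot(\xi-\eta)+\omega(\xi,\eta),\tag{1}$$
$$\omega(\xi,\xi)=-\frac12\sum_j\sum_{l=0}^{n_j}(\xi_{j,l+1}-\xi_{j,l})^2.\tag{2}$$
In particular, $\omega(\xi,\xi)$ is negative definite.

### 5.1 Two Dimension Counts

Put $q(d)=d_0^2\big(1-\beta(\bar d,\bar d)\big)$, which is an integer. Let $\mathcal R=\{\bar d:q(d)\le1\}$.

**Lemma 4.** *Every flag polytope is the hull of its points in $\mathcal R$. If $\kappa<2$, then $\mathcal R$ is finite. If $\kappa=2$, then $\mathcal R$ is compact, lies on finitely many lines, and has no accumulation point other than $u$.*

*Proof.* We show by induction on $d_0$ that $\overline V$ is a convex combination of points of $\mathcal R\cap P(V)$. Applied to all subspaces, this gives the first statement.

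There is nothing to prove if $q(d)\le1$, so assume $q(d)\ge2$. Preserving the flags imposes at most $d_0^2\beta(\bar d,\bar d)$ linear conditions on an endomorphism of $V$. Hence some nonscalar endomorphism preserves all flags. Subtracting an eigenvalue, we obtain one, $\varphi$, that is singular and nonzero.

Equip $\ker\varphi$ with the subspaces $\ker\varphi\cap V_i$, and equip $\operatorname{im}\varphi$ with the subspaces $\varphi(V_i)\subseteq V_i$. The dimension vectors of these two systems add up to $d$, and both of their polytopes lie in $P(V)$. The induction hypothesis applies to both.

For the remaining statements, put $\xi=\bar d-u$. By (1),
$$q(d)=d_0^2(1-\kappa/2)-\omega(d_0\xi,d_0\xi).$$
If $\kappa<2$, then $q(d)\le1$ bounds $d_0$. If $\kappa=2$, it bounds $d_0\xi$, which belongs to a fixed lattice. Thus $\bar d=u+w/d_0$ with $w$ in a finite set. Also $u\in\mathcal R$ in this case. ∎

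**Lemma 5.** *There is a constant $c_0$ with the following property. For each $d$, some $V$ with dimension vector $d$ and $P(V)=P_d$ satisfies, for all $0\ne W\subsetneq V$,*
$$p^*\cdot(\overline W-\bar d)\le\frac{1-\dim W/d_0}{\kappa}\Big(1-\frac\kappa2+c_0\|\bar d-u\|\Big).$$

*Proof.* Write $d=e+f$ as a sum of dimension vectors, and fix a subspace $W\subseteq\mathbb C^{d_0}$ of dimension $e_0$. In chain $j$, let $e'_l$ and $f'_l$, for $1\le l\le n_j+1$, be the successive increments of dimension.

A flag meeting $W$ in the dimensions prescribed by $e$ is specified by a flag in $W$, a flag in the quotient, and a lift of the latter. These have, respectively,
$$\sum_{l<l'}e'_le'_{l'},\qquad\sum_{l<l'}f'_lf'_{l'},\qquad\sum_{l<l'}f'_le'_{l'}$$
parameters. For the last count, the $f'_l$ new basis vectors at step $l$ are lifted modulo the $l$-th subspace of $W$. The whole flag variety has dimension $\sum_{l<l'}(e'_l+f'_l)(e'_{l'}+f'_{l'})$. The codimension is therefore $\sum_{l<l'}e'_lf'_{l'}$.

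Over all chains, the codimension is $e_0f_0\,\beta(\bar e,\bar f)$, while $W$ varies in a Grassmannian of dimension $e_0f_0$. So if $\beta(\bar e,\bar f)>1$, the systems having a subspace with dimension vector $e$ lie in a proper closed set. By Lemma 2(1), we can choose $V$ with $P(V)=P_d$ such that
$$\beta\big(\overline W,\overline{V/W}\big)\le1\quad\text{whenever }0\ne W\subsetneq V.$$

Put $\theta=\dim W/d_0$ and $\delta=\overline W-\overline{V/W}$. Then $\overline W=\bar d+(1-\theta)\delta$ and $\overline{V/W}=\bar d-\theta\delta$. The vectors $\delta$ and $\bar d-u$ are bounded, so bilinearity and (2) give a constant $c_0$ with
$$\omega\big(\overline W-u,\overline{V/W}-u\big)\ge-\theta(1-\theta)\,\omega(\delta,\delta)-c_0\|\bar d-u\|\ge-c_0\|\bar d-u\|.$$
Now (1) yields $\kappa\,p^*\cdot\delta\le1-\kappa/2+c_0\|\bar d-u\|$. Multiply by $(1-\theta)/\kappa$. ∎

### 5.2 The Finite and Tame Cases

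The next lemma turns Lemma 4 into a decision procedure. We state it in a form that can be used again for three hidden actions.

**Lemma 6.** *Let $R$ be a compact set of rational points that lies on finitely many lines and has no accumulation point other than a point $z^*$. Suppose that, in every game, each $K_N(s)$ is the hull of $K_N(s)\cap R$. Then:*

1. *$K(s)$ is a rational polytope, and it can be computed.*
2. *If $z_i^*>0$, then $s$ is DASW for type $i$ exactly when every maximizer of $p\cdot x$ on $K(s)$ has $x_i=0$. In that case a DASW strategy can be computed.*

*Proof.* (1) Let $x\in K(s)$. By Carathéodory's theorem, for each $N$ it lies below a convex combination of $k+1$ points of $K_N(s)\cap R$. Passing to a convergent subsequence shows that $K(s)$ is the hull of $K(s)\cap R$. At most two points are needed from each line. So $K(s)$ is the hull of $M$ rational points, with $M$ independent of the game.

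By Lemma 1, $x\in K(s)$ if and only if one can choose $M$ points for each state whose hulls $L$ satisfy $L\subseteq\Phi(L)$ and $x\in L(s)$. This is a first-order formula over the ordered field of reals. Effective quantifier elimination [Tarski, 1951] therefore computes the vertices of $K(s)$.

(2) If a maximizer has $x_i>0$, then some optimal strategy has $g_i>0$, and $s$ is not DASW. Suppose that every maximizer has $x_i=0$, and consider
$$R'=\{z\in R\setminus K(s):p\cdot z\ge v(s)\}.$$
This set is compact. Indeed, if it accumulates at $z^*$, then $z^*\in R$ and $p\cdot z^*\ge v(s)$, and $z_i^*>0$ forces $z^*\notin K(s)$. As $R'$ is disjoint from $K(s)$, it is disjoint from $K_N(s)$ for some $N$.

Consequently each $z\in K_N(s)\cap R$ has $p\cdot z\le v(s)$, and equality implies $z_i=0$. The same then holds on the hull $K_N(s)$.

Call $\sigma$ *$N$-optimal* if $p\cdot g^N(\sigma,s)\ge v(s)$. Every optimal strategy is $N$-optimal, and every $N$-optimal strategy has $g_i^N(\sigma,s)=0$.

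Type $i$ has finitely many deterministic strategies for the first $N$ moves. Suppose that each fails, with positive probability, to reach $F$ within $N$ moves against some $N$-optimal strategy. The uniform mixture of these strategies of P2 is equivalent to a history-dependent randomized strategy [Kuhn, 1953]. It is $N$-optimal and has $g_i^N>0$, a contradiction.

Hence one deterministic strategy reaches $F$ within $N$ moves, with probability one, against all $N$-optimal strategies. For given $N$ and a given strategy, this property is first-order over the reals. Enumeration therefore finds such a strategy. ∎

**Theorem 2.** *Fix a family of types and any partition into chains with $\kappa\le2$. Then Problem 1 is decidable, and a DASW strategy can be computed whenever one exists. Moreover:*

1. *If $\kappa<2$, only finitely many guarantee sets occur over all games. Problem 1 takes time linear in the size of the game, plus a constant number of arithmetic operations on the input numbers.*
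2. *If $\kappa=2$ and the chains are independent, infinitely many values occur for the single perception $p^*$.*

*Proof.* Theorem 1 and Lemma 4 allow us to apply Lemma 6 with $R=\mathcal R$ and $z^*=u$. All coordinates of $u$ are positive.

(1) By Lemma 4 there are finitely many flag polytopes, so the operations of Lemma 3 can be tabulated. Start from $K_0$, and update one state at a time by $\Phi$ until nothing changes. The sets shrink and always contain $K$. By Lemma 1 the final assignment is $K$.

At each state, maintain the number of actions contributing each flag polytope to $\Phi$. Each set changes a bounded number of times, and a change costs constant time per incoming edge. The total time is linear. Both questions are then answered from the vertices of $K(s)$.

(2) Let $\bar d$ tend to $u$ with $p^*\cdot\bar d>\frac12$. By Lemma 5, the numbers $\max_{x\in P_d}p^*\cdot x$ tend to $\frac12$, and they all exceed $\frac12$. By Theorem 1, each is the value of a game. ∎

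### 5.3 The Wild Case

In this subsection the chains are independent, $\kappa>2$, and $p=p^*$. Since $\kappa\le k/2$, we have $k\ge5$.

By Lemma 5, $u$ has a convex neighborhood $\mathcal N$, consisting of positive monotone vectors, such that $\bar d$ is the unique maximizer of $p\cdot x$ on $P_d$ whenever $\bar d\in\mathcal N$. Put
$$\Pi=\{x:p\cdot x=\tfrac12\}.$$
Choose linearly independent rational points $o_1,o_2,o_3,o_4\in\Pi\cap\mathcal N$, and let $\Lambda$ be the cone they generate. We write $\langle\cdot\rangle$ for the convex cone generated by a set, with $\langle\emptyset\rangle=\{0\}$.

For a state with $v(s)\le\frac12$, define $C(s)=\langle K(s)\cap\Pi\rangle$. By Theorem 1, every rational ray of $\Lambda$ equals $C(s)$ for such a state of an acyclic game.

A *cone system* has finitely many unknowns $D$, with one equation $D=E$ for each. The expression $E$ is built from unknowns and rational rays of $\Lambda$, using $+$ and $\cap$. A *subsolution* assigns convex subcones of $\Lambda$ to the unknowns so that $D\subseteq E$ in each equation.

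**Lemma 7.** *For every cone system there is a game with states $s_D$, each of value at most $\frac12$, such that the cones $C(s_D)$ solve the system and contain every subsolution.*

*Proof.* Introducing unknowns for subexpressions, assume that each equation is $D=D'+D''$ or $D=D'\cap D''$. Represent rays by their acyclic games. Let $s_\Lambda$ be a choice of P2 among the games for $\langle o_1\rangle,\dots,\langle o_4\rangle$.

Each $s_D$ is a state of P1 with a public move to $s_\Lambda$. For an intersection, she also has public moves to both operands. For a sum, she has a public move to a state at which P2 chooses between the operands.

The move to $s_\Lambda$ ensures $v(s_D)\le\frac12$ and $C(s_D)\subseteq\Lambda$. A convex combination of points with $p\cdot x\le\frac12$ lies on $\Pi$ only if all points used lie on $\Pi$. Hence $\vee$ becomes addition of cones, and $K=\Phi(K)$ shows that the cones $C(s_D)$ solve the system.

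Given a subsolution, let $L(s_D)$ be the hull of $(D\cap\Pi)\cup\{0\}$. At the intermediate state for a sum, let $L$ be the $\vee$ of the sets of the two operands. Elsewhere let $L=K$. Then $L\subseteq\Phi(L)$, so Lemma 1 gives $D\subseteq C(s_D)$. ∎

Sums and intersections can express linear maps. Let $Q=\langle o_1+o_4,\ o_2+o_4,\ o_3+o_4\rangle$. We use these three generators to identify $Q$ with $\mathbb R^3_{\ge0}$.

**Lemma 8.** *Multiplication of one coordinate by a positive integer $m$, as an operation on convex cones $D\subseteq Q$, can be expressed in a cone system.*

*Proof.* By symmetry, consider the first coordinate. Put $Q'=\langle o_1+mo_4,\ o_2+o_4,\ o_3+o_4\rangle$, and take
$$Q\cap\Big(\langle o_1\rangle+\big(Q'\cap(\langle o_4\rangle+D)\big)\Big).$$
In the basis $o_1,\dots,o_4$, a point $y\in D$ is $(y_1,y_2,y_3,y_1+y_2+y_3)$. Adding $\lambda o_4$ gives a point of $Q'$ exactly when $\lambda=(m-1)y_1$. Adding $\mu o_1$ to that point gives a point of $Q$ exactly when $\mu=(m-1)y_1$. Both coefficients are nonnegative. The result is the point $(my_1,y_2,y_3)$ of $Q$. ∎

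**Theorem 3.** *For every fixed family consisting of independent chains with $\kappa>2$, both parts of Problem 1 are undecidable. This holds for the fixed perception $p^*$. In (a) the threshold can be $\frac12$. In (b) the state can be one that the true type loses under complete information.*

*Proof.* It is undecidable whether a deterministic two-counter machine halts when started with both counters zero [Minsky, 1967]. We label the counters 2 and 3, and encode their contents $a,b$ by $t=2^a3^b$.

*The cone system.* Put $\gamma(t)=(1,t,t^2)\in Q$. For $m\in\{2,3\}$, Lemma 8 provides the maps
$$M_m^+=\operatorname{diag}(1,m,m^2),\qquad M_m^-=\operatorname{diag}(m^2,m,1).$$
They send the ray of $\gamma(t)$ to the rays of $\gamma(mt)$ and $\gamma(t/m)$, respectively. Let
$$B=\langle(1,1,1),(0,1,1),(0,0,1)\rangle=\{y:0\le y_1\le y_2\le y_3\}.$$
We take the equations
$$Z=B\cap\big(\langle\gamma(1)\rangle+M_2^+Z+M_3^+Z\big),$$
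$$Z_2=Z\cap\big(\langle\gamma(1)\rangle+M_3^+Z_2\big),\qquad Z_3=Z\cap\big(\langle\gamma(1)\rangle+M_2^+Z_3\big),$$
and one equation for each instruction $\ell$:

| Instruction $\ell$ | Equation |
|---|---|
| Increment counter $m$ and go to $\ell'$ | $D_\ell=Z\cap M_m^-D_{\ell'}$ |
| If counter $m$ is zero, go to $\ell'$; otherwise decrement it and go to $\ell''$ | $D_\ell=Z\cap\big((Z_m\cap D_{\ell'})+M_m^+D_{\ell''}\big)$ |
| Halt | $D_\ell=\langle o_1\rangle\cap\langle o_2\rangle=\{0\}$ |

Finally, put $D_*=\langle\gamma(1)\rangle\cap D_{\ell_0}$, where $\ell_0$ is the initial instruction. The finitely many rays used do not depend on the machine, so the game of Lemma 7 can be constructed effectively. Let $s_*$ be its state for $D_*$.

*Sums act as unions.* Consider any solution. We first show that $Z$ lies in the convex cone
$$\Gamma=\{y\ge0:y_2^2\le y_1y_3\}.$$
Normalize the nonzero points of $Z\subseteq B$ by $y_3=1$. Let $\Delta\le1$ be the supremum of the convex function $y_2^2-y_1$ over these points. The function vanishes at $\gamma(1)$. Applying $M_m^+$ and normalizing divides it by $m^2$. If $\Delta>0$, the equation for $Z$ would give $\Delta\le\Delta/4$. Hence $Z\subseteq\Gamma$.

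All the unknowns displayed above are contained in $Z$, and $\Gamma$ is invariant under $M_m^\pm$. For $t>0$, the linear function $t^2y_1-2ty_2+y_3$ is nonnegative on $\Gamma$ and vanishes there only on $\langle\gamma(t)\rangle$. Write $[D]=\{t>0:\gamma(t)\in D\}$. For convex subcones of $\Gamma$ it follows that
$$[D+D']=[D]\cup[D'],\qquad[D\cap D']=[D]\cap[D'],\qquad[M_m^\pm D]=m^{\pm1}[D].$$

*Part (a).* We have $[Z]\subseteq[1,\infty)$ and $[Z]=\{1\}\cup2[Z]\cup3[Z]$. Thus $[Z]$ is the set of all codes $2^a3^b$. In the same way, $[Z_m]$ is the set of codes in which counter $m$ is zero.

Suppose that $t\in[D_\ell]$. By the table, $\ell$ is not a halting instruction, and the next configuration $(\tilde\ell,\tilde t)$ satisfies $\tilde t\in[D_{\tilde\ell}]$. In particular, the decrement branch can be used only when $t/m$ is a code, that is, when counter $m$ is positive. So $D_*\ne\{0\}$ implies that the machine runs forever.

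Conversely, generate $Z,Z_2,Z_3$ by the points $\gamma(t)$ for the codes just described. Generate $D_\ell$ by those $\gamma(t)$ for which the machine runs forever from $(\ell,t)$, and define $D_*$ by its equation. This is a subsolution. By Lemma 7, $C(s_*)\ne\{0\}$ exactly when the machine does not halt. Since $K(s_*)$ is compact,
$$v(s_*)=\tfrac12\ \text{ if the machine does not halt},\qquad v(s_*)<\tfrac12\ \text{ if it halts}.$$

*Part (b).* Let chain 1 be a longest chain, and let the true type be $i=(1,1)$. Put $i'=(1,n_1)$ if $n_1\ge2$, and $i'=(2,1)$ otherwise. In both cases $p_i=p_{i'}$.

Consider the dimension vector with $d_0=2$, $d_i=0$, $d_{i'}=2$, and all other entries 1. Then $p\cdot\bar d=\frac12$. Realize $d$ using different lines for different chains. Every line $W$ then satisfies
$$p\cdot\overline W\le\frac1\kappa\Big(\frac1{n_1+1}+\max_j\frac{n_j}{n_j+1}\Big)=\frac1\kappa<\frac12.$$
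By Theorem 1, there is a state $s'$ with $K(s')=P_d$, and its value is $\frac12$. Since $x_i=0$ on $P_d$, type $i$ wins surely from $s'$.

Let $s''$ start the box game that stops exactly the types of chain 1. Its value is $n_1/(\kappa(n_1+1))<\frac12$.

At the initial state, P2 chooses among $s_*$, $s'$ and $s''$. The value is $\frac12$. Under complete information he defeats type $i$ by choosing $s''$.

If the machine halts, every optimal strategy chooses $s'$ with probability one, so the initial state is DASW for type $i$. If it does not halt, $K(s_*)$ contains a point of $\Pi\cap\mathcal N$. This point has a positive $i$-th coordinate, so some optimal strategy has $g_i>0$. The initial state is then not DASW. ∎

### 5.4 Sharp Thresholds

**Corollary 1.** *Problem 1 is decidable for every family of at most four types, and for every family over at most three hidden actions. It is undecidable for a family of five types over four hidden actions, with the uniform perception.*

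*Proof.* Chains of size one give $\kappa=k/2$, so Theorem 2 covers $k\le4$. Five two-element subsets of a four-element set form independent chains with $\kappa=5/2$, so Theorem 3 applies to them.

Now let $H=\{a,b,c\}$. Adding types of probability zero, we may assume that all eight subsets are types. Induction using $\Phi$ shows two facts:

- Either $K_N(s)$ is the whole cube, or the coordinate of the type $H$ vanishes on it.
- Either $K_N(s)=\{0\}$, or membership in it does not depend on the coordinate of the type $\emptyset$.

Thus $K_N(s)$ is $\{0\}$, the cube, or $[0,1]\times K'\times\{0\}$, where $K'$ is the corresponding set for the other six types. Those types split into the chains
$$\{a,b\}\supset\{a\},\qquad\{b,c\}\supset\{b\},\qquad\{c,a\}\supset\{c\},$$
for which $\kappa=2$. By Theorem 1 and Lemma 4, we can apply Lemma 6 with
$$R=\{\mathbf 0,\mathbf 1\}\cup\big(\{1\}\times\mathcal R\times\{0\}\big),\qquad z^*=(1,u,0).$$

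This leaves only part (b) for the type $H$. A strategy that surely stops this type stops all types, and is therefore optimal. So a state is DASW for the type $H$ exactly when she wins it under complete information. ∎

The same threshold appears in multi-objective synthesis without chance moves.

**Corollary 2.** *Consider deterministic turn-based games in which one player has $k$ objectives, each to avoid a set of absorbing states. We ask whether one randomized strategy meets $k$ given rational lower bounds on the probabilities against every opposing strategy. This problem is decidable for $k\le4$ and undecidable for each $k\ge5$.*

*Proof.* Take $k$ singleton types, and replace each absorbing state by the box game that stops the types whose objectives it satisfies. The achievable vectors then form $K(s)$, which is computable for $k\le4$.

Conversely, the games of Theorem 3 need hidden actions only inside box games, and these can be replaced by absorbing states. The rational point of $\Pi$ on the ray of $\gamma(1)$ is achievable from $s_*$ exactly when the machine does not halt. ∎

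## 6 An Illustrative Example

The robot of Kulkarni and Fu [2020] has three hidden moves: northeast, northwest and southwest. By Corollary 1, deception with three hidden moves is decidable on every finite game graph, for every rational-valued perception of which moves the robot has. With southeast as a fourth hidden move, no algorithm works for all game graphs. The latter statement concerns arbitrary graphs with these action labels, and we make no such claim for gridworlds.

For graded capabilities, suppose that the robot carries exactly one of three devices, each with its own actions. The first device has one grade, the second has two, and the third has $n$. A higher grade adds actions to the lower ones. The types then form independent chains of sizes $(1,2,n)$.

| $n$ | $\kappa$ | Star | Problem 1 |
|---|---|---|---|
| 4 | $59/30$ | $E_8$ | Linear time |
| 5 | $2$ | $\widetilde E_8$ | Decidable |
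| 6 | $85/42$ | Wild | Undecidable |

## 7 Conclusion

We studied action deception in deterministic turn-based reachability games against an opponent who plays optimally for his beliefs. When the candidate action sets form independent chains, the guarantee sets of acyclic games are exactly the flag polytopes, and deception is decidable exactly when $\kappa\le2$. Over arbitrary families, the limits of decidability are three hidden actions and four types.

Two questions remain. We have not determined the complexity of the case $\kappa=2$. We also do not have a complete classification of individual families that cannot be split into independent chains.
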